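# Every Window Suffices: Exact Graph Recovery from DeepWalk

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepWalk embeds a graph by fitting the frequencies with which two nodes occur within $T$ steps of each other on a random walk. Can the graph be recovered from these frequencies? The known guarantee, due to Chanpuriya, Musco, Sotiropoulos and Tsourakakis, holds in the limit $T\to\infty$, for non-bipartite graphs with a nonsingular adjacency matrix. For even $T$, including the default $T=10$, there is a real obstacle: each negative eigenvalue of the walk is determined only up to two candidates. We prove that, for every finite $T$, the co-occurrence frequencies and the number of edges determine every connected simple graph up to isomorphism. They determine the labeled graph unless it is a balanced complete bipartite graph. We give a polynomial-time recovery algorithm based on convex quadratic programming, whose noise tolerance depends only on $T$ and the maximum degree. We also show that the result is sharp in three ways. With edge weights, inversion is NP-hard for every even $T$. The clipping step of NetMF loses information for every $T$. Finally, a window of length two becomes lossy under an arbitrarily small tilt toward its second position.

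## 1 Introduction

Node embeddings are often stored and shared in place of the graph that produced them. DeepWalk [Perozzi et al., 2014] is the prototype of these methods. It samples random walks and trains a skip-gram model to predict, from each node, the nodes that appear within a window of $T$ steps. In the limit of long walks, its objective depends on the graph only through
$$M_T=\tfrac1T\,(P+P^2+\dots+P^T),$$
where $P$ is the transition matrix of the walk [Qiu et al., 2018]. Whatever $M_T$ forgets is lost to DeepWalk in every embedding dimension. Whatever it retains may be exposed by a sufficiently accurate model.

Chanpuriya et al. [2021] posed two problems about this information. *Embedding inversion* asks for a graph with a given embedding. *Graph recovery* asks how much two graphs with the same, or nearly the same, embedding can differ. For full-rank embeddings they proved exact invertibility as $T\to\infty$, given the number of edges, provided that the graph is connected and non-bipartite and has a nonsingular adjacency matrix. For finite windows they proposed heuristics.

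The difficulty is a sign-like ambiguity. The matrix $M_T$ applies the polynomial $x+\dots+x^T$ to the eigenvalues of $P$. For odd $T$ this polynomial is increasing, and inversion is elementary. For even $T$ it folds the interval $[-1,0]$ onto itself. Each negative eigenvalue then has two candidates, and a repeated value allows a continuum of choices of eigenspaces. A graph can have linearly many negative eigenvalues.

We solve both problems for full-rank embeddings and every finite window. We first show that every even window yields a quadratic matrix equation whose linear coefficient is at least the identity. At a node of minimum degree, the quadratic term is too small to outweigh a change in a $0/1$ entry. The neighborhood of that node is therefore the minimizer of a convex function, and the graph can be recovered in order of increasing degree.

We prove the following.

1. For every $T$, the matrix $M_T$ and the number of edges determine a connected simple graph. The only exception is the labeling of $K_{d,d}$ when $T$ is even.
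2. The graph can be recovered in polynomial time. Given the degrees, $|E|\cdot\mathrm{poly}(T,\Delta)\cdot\log n$ sampled co-occurrences suffice, where $\Delta$ is the maximum degree.
3. For weighted graphs, inversion is NP-hard for every even $T$, so the $0/1$ structure is essential.
4. Two small changes to the representation make it lossy on simple graphs: clipping negative mutual information, and weighting the second position of a length-two window more than the first.

## 2 Related Work

**DeepWalk as matrix factorization.** Levy and Goldberg [2014] showed that skip-gram with negative sampling implicitly factorizes a shifted pointwise mutual information (PMI) matrix. Qiu et al. [2018] computed this matrix for DeepWalk and introduced NetMF, which factorizes a clipped version of it. Chanpuriya and Musco [2020] expressed its rescaled limit as $T\to\infty$ through the Laplacian pseudoinverse. We use the same population matrices at fixed $T$.

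**Inverting graph representations.** The closest work is Chanpuriya et al. [2021], whose exact guarantee rests on that limiting formula. Effective resistances and personalized PageRank also determine a graph through a matrix inverse [Hoskins et al., 2018]. No choice between branches arises in those settings. Chanpuriya et al. [2020] construct exactly invertible low-dimensional embeddings of bounded-degree graphs, using a factorization designed for that purpose. In the other direction, Bechler-Speicher et al. [2026] study the information lost by encoding each node through its return probabilities. That encoding keeps the diagonal of each power of $P$, whereas DeepWalk keeps all entries of one sum of powers.

**Matrix roots and switching.** Deciding whether a stochastic matrix has a stochastic square root is NP-hard [Bausch and Cubitt, 2016]. Our hardness proof for weighted graphs follows their idea of encoding Boolean variables in the branches of eigenvalues. Our two lossy examples modify a graph on a small invariant subspace. This device is in the tradition of Godsil and McKay [1982], and Bechler-Speicher et al. [2026, Lemma 1] use it for a pair of twin nodes.

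## 3 DeepWalk Representations

### 3.1 Preliminaries

Unless stated otherwise, graphs are simple, undirected and connected, with node set $V=[n]$ and $n\ge2$. A graph $G=(V,E)$ has adjacency matrix $A$, degrees $d_v$, degree matrix $D$, maximum degree $\Delta$ and volume $\mathrm{vol}=2|E|$. We write
$$P=D^{-1}A,\qquad N=D^{-1/2}AD^{-1/2},\qquad \pi_v=d_v/\mathrm{vol},\qquad S(x)=x+x^2+\dots+x^T.$$
The spectrum of $N$ lies in $[-1,1]$. Two nodes are *twins* if they have the same neighborhood. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Functions act on symmetric matrices through their eigenvalues.

### 3.2 Representations

**Context matrix.** The matrix $M_T(G)=S(P)/T$ gives the distribution of a context node $v$ given a center node $u$. A *co-occurrence* is a pair $(u,v)$ drawn with probability $\pi_uM_T(u,v)$. The population loss of a predictor $q$ is $-\mathbb E\log q(v\mid u)$, and it is minimized by $q=M_T$.

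Since $\pi$ is the unique stationary distribution of $M_T$, the pair $(M_T,|E|)$ determines the degrees and the symmetric matrix
$$S(N)=T\,D^{1/2}M_TD^{-1/2}.$$

**PMI matrix.** Let $W_T(u,v)=M_T(u,v)/\pi_v$. With $\kappa\ge1$ negative samples, DeepWalk factorizes the entrywise logarithm of $W_T/\kappa$. We identify this PMI matrix with the rational matrix $W_T$. Knowing $W_T$ and the degrees is equivalent to knowing $M_T$ and $|E|$.

**NetMF matrix.** NetMF factorizes the clipped matrix with entries $\log\max\{1,W_T(u,v)/\kappa\}$.

## 4 Theoretical Results

We first establish uniqueness, then give the algorithm, and then show where invertibility ends. Complete proofs are in Appendix A.

### 4.1 The Power of a Finite Window

Spectral reasoning alone cannot prove uniqueness. Let $T$ be even, and take $\lambda\ne\mu$ in $(-1,0)$ with $S(\lambda)=S(\mu)$. Give the three perfect matchings of $K_4$ the weights $\frac{1+\lambda}2$, $\frac{1+\mu}2$ and $-\frac{\lambda+\mu}2$. Exchanging the first two weights exchanges the eigenvalues $\lambda$ and $\mu$, and leaves $M_T$ unchanged. Among simple graphs, only one such ambiguity remains.

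**Theorem 1 (Uniqueness for every window).** *Let $T\ge1$, and let $G\neq G'$ be graphs on $V$ with equally many edges. Then $M_T(G)=M_T(G')$ if and only if $T$ is even and both graphs are copies of $K_{n/2,n/2}$. In particular, $(M_T,|E|)$ always determines the graph up to isomorphism.*

**Proof Intuition.** The two candidates $\lambda,\mu$ for an eigenvalue are the roots of a known quadratic, and they satisfy $\lambda+\mu\le-1$. Hence $N^2+HN=Z$ for known matrices $Z$ and $H\succeq I$. Consider a node $u$ of least degree among those whose neighborhoods differ in $G$ and $G'$. In suitable units, each changed edge at $u$ moves the linear term by one, while the two-step walks can move by at most one. Both graphs can satisfy the equation only if all these bounds are tight, which forces a balanced complete bipartite graph.

### 4.2 Efficient and Robust Inversion

Set
$$\varepsilon_0=10^{-8}\,T^{-9}\Delta^{-8}.$$
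We have not optimized the exponents. The tolerance does not depend on $n$ or on any spectral gap.

**Theorem 2 (Polynomial-time recovery).** *There is a deterministic algorithm that receives $T$, the degrees of $G$, and a symmetric rational matrix $\widehat Y$ with $\|\widehat Y-S(N)\|\le\varepsilon_0$, and outputs $G$. If $T$ is even and $G$ is a copy of $K_{n/2,n/2}$, it outputs some copy of that graph. Its running time is polynomial in $T$ and the input length.*

**Proof Intuition.** For a suitable node $u$ of least degree among those not yet recovered, column $u$ of the quadratic equation is the optimality condition of a convex quadratic program over the unit cube. The true adjacency column is a sharp minimizer, so noise cannot move it far. The coefficients of the program are symmetric functions of the two candidates. They depend on the data in a Lipschitz way even where the candidates merge.

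**Corollary 1 (Four ways to invert DeepWalk).** *The following hold for every $T$, with polynomial running time and with the convention for $K_{n/2,n/2}$ from Theorem 2.*

1. ***Context matrix.*** *$G$ can be recovered from $M_T$ and $|E|$. From $M_T$ alone one can list all graphs with this context matrix. There are at most $n-1$ of them up to isomorphism.*
2. ***PMI matrix.*** *$G$ can be recovered from $W_T$ and the degrees. If $G$ is non-bipartite and $\mathbf 1\in\operatorname{range}(A)$, it can be recovered from $W_T$ and $|E|$.*
3. ***Samples.*** *Given the degrees, $G$ can be recovered with probability $1-\delta$ from $O(|E|\,T^2\varepsilon_0^{-2}\log(n/\delta))$ independent co-occurrences.*
4. ***Trained models.*** *Given the degrees, $G$ can be recovered from any predictor whose population loss exceeds that of $M_T$ by at most $\varepsilon_0^2/(8T^2\mathrm{vol})$.*

The range condition in part 2 holds if $A$ is nonsingular or $G$ is regular. Thus part 2 gives the conclusion of Chanpuriya et al. [2021] from the same input, under a weaker hypothesis, at every finite $T$.

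### 4.3 The Limits of Invertibility

A natural approach to inversion is to relax the adjacency matrix to real weights. For even windows, the exact relaxed problem is intractable.

**Theorem 3 (Hardness with weights).** *Fix an even $T$. It is NP-hard to decide whether a rational matrix equals $M_T(G)$ for some connected undirected graph $G$ with nonnegative real weights, loops allowed.*

**Proof Intuition.** Each Boolean variable selects one branch of an eigenvalue. Nonnegativity of the weights enforces not-all-equal constraints on these selections.

The next result shows that NetMF loses information before any low-rank approximation is made. Write $F\vee K_{m,m}$ for the graph obtained by joining every node of $F$ to every node of $K_{m,m}$.

**Theorem 4 (Clipping hides any regular graph).** *Let $T\ge1$, and let $F,F'$ be $k$-regular graphs on the same nodes, not necessarily connected. For all large $m$, the graphs $F\vee K_{m,m}$ and $F'\vee K_{m,m}$ have the same degrees and the same NetMF matrix.*

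Taking a hexagon and two disjoint triangles gives graphs with different triangle counts that NetMF cannot distinguish in any dimension.

**Proof Intuition.** Replacing $F$ by $F'$ affects only the entries indexed by two nodes of $F$. These nodes are hubs that co-occur less often than independence predicts, so all the affected entries are clipped.

Finally, the uniform window of length two lies exactly at a threshold.

**Theorem 5 (A sharp threshold for window weights).** *Let $\beta>0$ be rational. The matrix $\beta P+P^2$ and the degrees determine every graph up to isomorphism if and only if $\beta\ge1$.*

**Proof Intuition.** The two candidates now sum to $-\beta$. When $\beta<1$, the exceptional configuration of Theorem 1 no longer uses all the edges at each node. The spare edges can carry structure that makes the two graphs non-isomorphic.

## 5 Conclusion

Given the number of edges, a finite DeepWalk window loses no structural information about a connected simple graph, and the graph can be extracted efficiently from noisy statistics. For even windows this is a consequence of integrality: the corresponding problem with weights is ambiguous and NP-hard.

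Three questions remain. First, is the number of edges redundant? It is for odd $T$, where $S$ is injective, and for $T=2$, where $\sum_u\pi_uM_2(u,u)=n/(2\,\mathrm{vol})$. For even $T\ge4$ we only bound the number of candidates. Second, we do not know whether the PMI matrix determines $\pi$ for every non-bipartite graph. Third, our guarantees require an accurate approximation of the full matrix. They do not describe what survives a coarse low-rank approximation.

## Appendix A: Proofs from Section 4

### A.1 Overview of Proof Methods

Theorems 1 and 2 rest on a single identity, equation (2) below. Theorem 3 is a reduction from hypergraph coloring. The examples in Theorems 4 and 5 use invariant subspaces.

If $T$ is odd, then $S'\ge1$ on $[0,1]$, and on $[-1,0]$ we have
$$S'(x)=\frac{1-(T+1)x^T+Tx^{T+1}}{(1-x)^2}\ge\frac14. \tag{1}$$
Hence $S$ has a $4$-Lipschitz inverse on $[-1,1]$. The work lies in the even case.

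### A.2 Reduction to a Quadratic Equation

In this subsection $T$ is even, so that
$$S(x)=(x+x^2)(1+x^2+\dots+x^{T-2}).$$

**Lemma 1.** *There are $12T^4$-Lipschitz functions $h,g:\mathbb R\to\mathbb R$ such that $h\ge1$ and*
$$x^2+h(S(x))\,x=g(S(x))\qquad\text{for all }x\in[-1,1].$$

*Proof.* For $t\in[0,1]$,
$$S(-t)=-\frac{t}{1+t}+\frac{t^{T+1}}{1+t}.$$
The first term has second derivative $2/(1+t)^3\ge1/4$. The second has second derivative
$$\frac{t^{T-1}\big[(T+1)(1+t)\big(T(1+t)-2t\big)+2t^2\big]}{(1+t)^3}\ge0.$$
So $S''\ge1/4$ on $[-1,0]$. Since $S(-1)=S(0)=0$, the function $S$ has a unique minimizer $x_*\in(-1,0)$, with value $y_*<0$. The preimages in $[-1,1]$ of a value $y\in[y_*,0]$ are two points $\mu(y)\le x_*\le\lambda(y)$, which coincide at $y_*$. A value $y\in(0,T]$ has a single preimage $\lambda(y)\in(0,1]$. Define
$$(h,g)=(-\lambda-\mu,\,-\lambda\mu)\ \text{ on }[y_*,0],\qquad (h,g)=(1,\,\lambda+\lambda^2)\ \text{ on }[0,T].$$
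The definitions agree at $0$. Extend both functions by constants outside $[y_*,T]$. They are continuous, and the stated identity holds by construction.

*The bound $h\ge1$.* Suppose $0\le s<t$ and $s+t<1$. Then
$$t(1-t)-s(1-s)=(t-s)(1-s-t)>0,$$
so the factorization of $S$ gives $S(-t)<S(-s)$. Two distinct preimages therefore satisfy $\lambda+\mu\le-1$. The case $y=y_*$ follows by continuity.

*The Lipschitz bound.* Fix $y\in(y_*,0)$ and put $\ell=\lambda-\mu$. Strong convexity and $S(\lambda)=S(\mu)$ give $S'(\lambda)\ge\ell/8$ and $-S'(\mu)\ge\ell/8$. We also have $\int_\mu^\lambda S'=0$ and $|S'''|\le T^4$. The error bound for the trapezoid rule then gives $|S'(\lambda)+S'(\mu)|\le T^4\ell^2/6$. Therefore
$$|h'|=\frac{|S'(\lambda)+S'(\mu)|}{|S'(\lambda)S'(\mu)|}\le11T^4,\qquad |g'|=\Big|\lambda h'+\frac{\ell}{S'(\lambda)}\Big|\le11T^4+8\le12T^4.$$
On $(0,T)$ we have $h'=0$ and $0\le g'=(1+2\lambda)/S'(\lambda)\le1$. ∎

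**The column equation.** Put $H=h(S(N))$ and $Z=g(S(N))$. By Lemma 1, $H\succeq I$ and $N^2+HN=Z$. Define
$$\langle x,y\rangle_D=\sum_v\frac{x_vy_v}{d_v},\qquad \Gamma=D^{1/2}(H-I)D^{-1/2}.$$
The matrix $\Gamma$ is self-adjoint and positive semidefinite for this inner product. Multiplying the quadratic equation by $D^{1/2}$ on both sides gives
$$\Gamma A+A+AD^{-1}A=D^{1/2}ZD^{1/2}.$$

Let $U\subseteq V$ be nonempty, let $U_0$ be the set of nodes of least degree in $U$, and let $u\in U_0$. Define
$$a=Ae_u,\qquad b=\sum_{w\in U}\frac{A_{uw}}{d_w}\,Ae_w,\qquad z=D^{1/2}ZD^{1/2}e_u-\sum_{w\notin U}\frac{A_{uw}}{d_w}\,Ae_w.$$
Column $u$ of the equation reads
$$\Gamma a+a+b=z. \tag{2}$$
Both $\Gamma$ and $z$ are determined by $S(N)$, the degrees, and the neighborhoods of the nodes outside $U$. Since $u$ has least degree in $U$,
$$0\le b_v\le\sum_{w\in U,\ w\sim u}\frac1{d_w}\le1\qquad\text{for all }v. \tag{3}$$
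If $b_v=1$, then every neighbor of $u$ belongs to $U_0$ and is adjacent to $v$.

Finally, suppose that $(a',b')$ is any other pair of vectors satisfying (2), and put $x=a-a'$. Subtracting the two equations and pairing with $x$ gives
$$\sum_v\frac{x_v\,(x_v+b_v-b'_v)}{d_v}=-\langle x,\Gamma x\rangle_D\le0. \tag{4}$$

The next lemma handles the case of equality.

**Lemma 2.** *Let $G$ be $d$-regular. If $u,v$ are twins, then $S(N)(e_u-e_v)=0$. If $u,v$ are adjacent and $G$ is not a copy of $K_{d,d}$, then $\|S(N)(e_u-e_v)\|\ge d^{-2}$.*

*Proof.* Twins satisfy $N(e_u-e_v)=0$, which gives the first claim.

For the second, let $y=A(e_u-e_v)$. This vector is nonzero because $y_v=1$. Since $|S(x)|\ge|x+x^2|$,
$$\|S(N)(e_u-e_v)\|\ge\|(N+N^2)(e_u-e_v)\|=d^{-2}\|dy+Ay\|.$$
The vector $dy+Ay$ is integral, so it suffices to show that it is nonzero. If $Ay=-dy$, then the connected graph $G$ is bipartite, with $y=1$ on one side and $y=-1$ on the other. By the definition of $y$, the sides are contained in the neighborhoods of $u$ and $v$ respectively. Each side has at most $d$ nodes, so $G$ is a copy of $K_{d,d}$. ∎

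### A.3 Proof of Theorem 1

Suppose $M_T(G)=M_T(G')$. The graphs have equally many edges, so they have the same degrees and $S(N)=S(N')$. If $T$ were odd, (1) would give $N=N'$, contrary to $G\ne G'$. Hence $T$ is even.

Let $U$ be the set of nodes whose neighborhoods differ in $G$ and $G'$, and take any $u\in U_0$. The graphs have the same $\Gamma$ and the same $z$, so (4) applies to their pairs $(a,b)$ and $(a',b')$. The entries of $x=a-a'$ lie in $\{0,\pm1\}$, and $|b_v-b'_v|\le1$ by (3). Every summand in (4) is therefore nonnegative, so every summand is zero. Thus
$$x_v=-1\ \Rightarrow\ b_v=1,\qquad\qquad x_v=1\ \Rightarrow\ b'_v=1.$$
The vector $x$ is nonzero and its entries sum to zero, so both signs occur.

The first implication shows that every $G$-neighbor of $u$ lies in $U_0$. This holds for every $u\in U_0$, and $G$ is connected. Hence $U_0=V$, and both graphs are $d$-regular for some $d$.

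Now take $v$ with $x_v=1$. By the second implication and regularity, $u$ and $v$ are twins in $G'$. Therefore
$$S(N)(e_u-e_v)=S(N')(e_u-e_v)=0.$$
But $u$ and $v$ are adjacent in $G$, so Lemma 2 shows that $G$ is a copy of $K_{d,d}$. By symmetry, so is $G'$.

Conversely, the eigenvalues of $N$ for $K_{d,d}$ are $1$, $0$ and $-1$. For even $T$ we have $S(0)=S(-1)=0$, so every copy has $M_T=\mathbf 1\mathbf 1^\top/n$. ∎

### A.4 Proof of Theorem 2

We need a standard dimension-free continuity estimate. Sharper estimates appear in Aleksandrov and Peller [2010].

**Lemma 3.** *Let $\varphi$ be $L$-Lipschitz, and let $Y,\widehat Y$ be symmetric matrices of norm at most $R$ with $\|Y-\widehat Y\|\le\varepsilon$. Then $\|\varphi(Y)-\varphi(\widehat Y)\|\le3L\sqrt{R\varepsilon}$.*

*Proof.* Extend $\varphi|_{[-R,R]}$ by reflection to a $4R$-periodic $L$-Lipschitz function $\sum_kc_ke^{i\omega_ky}$, where $\omega_k=\pi k/(2R)$. Parseval's identity gives $\sum_k\omega_k^2|c_k|^2\le L^2$, so the series converges absolutely. Since $\|e^{i\omega Y}-e^{i\omega\widehat Y}\|\le\min\{2,|\omega|\varepsilon\}$, Cauchy–Schwarz gives
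$$\|\varphi(Y)-\varphi(\widehat Y)\|^2\le L^2\sum_{k\ne0}\min\{4\omega_k^{-2},\varepsilon^2\}\le\frac{4RL^2}{\pi}\int_0^\infty\min\{4\omega^{-2},\varepsilon^2\}\,d\omega=\frac{16RL^2\varepsilon}{\pi}.\qquad∎$$

We apply the lemma with $R=2T$. The matrix functions below are needed only to inverse-polynomial accuracy. They can be computed in polynomial time by approximate diagonalization and bisection.

**Odd $T$.** Extend $S^{-1}$ by constants outside $S([-1,1])$. By (1) and Lemma 3,
$$\|S^{-1}(\widehat Y)-N\|\le12\sqrt{2T\varepsilon_0}<\frac1{4\Delta}.$$
Rounding the entries of $D^{1/2}S^{-1}(\widehat Y)D^{1/2}$ gives $A$.

**Even $T$: setup.** Put
$$\eta=\frac1{\Delta^2},\qquad \zeta=\frac1{32\Delta^4},\qquad \theta=2\zeta\Delta=\frac1{16\Delta^3}.$$
By Lemmas 1 and 3, the matrices $h(\widehat Y)\succeq I$ and $g(\widehat Y)$ are within $36T^4\sqrt{2T\varepsilon_0}<\zeta/2$ of $H$ and $Z$.

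The algorithm maintains a set $U$, initially $V$, and knows the true neighborhood of every node outside $U$. Allowing a further $\zeta/2$ for rounding, it can compute a rational matrix $\widehat\Gamma$ and, for each $u\in U_0$, a rational vector $\widehat z$ such that
$$\|\widehat\Gamma-\Gamma\|_D\le\zeta,\qquad\|\widehat z-z\|_D\le\zeta\sqrt\Delta. \tag{5}$$
Here $\|\cdot\|_D$ is the vector or operator norm for $\langle\cdot,\cdot\rangle_D$, and $\widehat\Gamma$ is self-adjoint and positive semidefinite for that inner product.

Consider the polytope and the convex function
$$\mathcal X=\Big\{x\in[0,1]^V:\sum_vx_v=d_u\Big\},\qquad Q(x)=\tfrac12\langle x,\Gamma x\rangle_D+\big\langle(1-\tfrac\eta2)\mathbf 1-z,\ x\big\rangle_D.$$
Define $\widehat Q$ in the same way from $\widehat\Gamma$ and $\widehat z$. The *candidate* for $u$ is obtained by minimizing $\widehat Q$ over $\mathcal X$ and rounding each coordinate to $\{0,1\}$. Convex quadratic programs with rational data can be solved in polynomial time [Kozlov et al., 1979].

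A candidate $a'$ is *accepted* if it has exactly $d_u$ ones and every entry of $\widehat z-a'-\widehat\Gamma a'$ lies in $[-\theta,\ 1-\eta+\theta]$.

Every $x\in\mathcal X$ has $\|x\|_D^2\le\Delta$, and $\|\cdot\|_\infty\le\sqrt\Delta\,\|\cdot\|_D$. Hence (5) gives, for all $x\in\mathcal X$,
$$|\widehat Q(x)-Q(x)|\le\tfrac32\zeta\Delta,\qquad\big\|(\widehat z-\widehat\Gamma x)-(z-\Gamma x)\big\|_\infty\le\theta. \tag{6}$$

**Claim 1.** *If $u\in U_0$ has a neighbor outside $U_0$, then its candidate equals $a$ and is accepted.*

If that neighbor lies outside $U$, then (3) improves to $b_v\le1-1/d_u$. Otherwise its degree is between $d_u+1$ and $\Delta$, and (3) improves to $b_v\le1-\frac1{d_u(d_u+1)}$. In both cases $b_v\le1-\eta$ for all $v$.

By (2), the gradient of $Q$ at $a$ with respect to $\langle\cdot,\cdot\rangle_D$ is $(1-\frac\eta2)\mathbf 1-a-b$. Its $v$-th entry is at most $-\eta/2$ when $a_v=1$, and at least $\eta/2$ when $a_v=0$. By convexity, every $x\in\mathcal X$ satisfies
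$$Q(x)-Q(a)\ge\frac\eta2\sum_v\frac{|x_v-a_v|}{d_v}\ge\frac{\|x-a\|_\infty}{2\Delta^3}. \tag{7}$$
By (6), a minimizer $x$ of $\widehat Q$ has $Q(x)-Q(a)\le3\zeta\Delta$. Therefore $\|x-a\|_\infty\le6\zeta\Delta^4<1/2$, and rounding gives $a$. This candidate is accepted by (2) and (6).

**Claim 2.** *For any $u\in U_0$, an accepted candidate $a'$ equals $a$.*

Put $b'=z-a'-\Gamma a'$. By acceptance and (6), the entries of $b'$ lie in $[-2\theta,\ 1-\eta+2\theta]$. For some $k\ge0$, the vector $x=a-a'$ has $k$ entries equal to $1$ and $k$ entries equal to $-1$. By (3), a summand of (4) is at least $(\eta-2\theta)/\Delta$ when $x_v=1$, and at least $-2\theta$ when $x_v=-1$. Thus
$$0\ge k\Big(\frac{\eta-2\theta}\Delta-2\theta\Big)\ge\frac{3k}{4\Delta^3},$$
so $k=0$.

**The general step.** Suppose $U$ is nonempty and $U_0\ne V$. Since $G$ is connected, some node of $U_0$ has a neighbor outside $U_0$. The algorithm computes candidates for all nodes of $U_0$. By Claim 1 at least one is accepted, and by Claim 2 every accepted candidate is correct. The algorithm records one of them and removes its node from $U$.

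**The first step for regular graphs.** The case $U_0=V$ occurs only at the start, and only when $G$ is $d$-regular. Fix any node $u$ and compute
$$F=\big\{v:\ \|\widehat Y(e_u-e_v)\|<1/(2d^2)\big\}.$$
If $G$ is a copy of $K_{d,d}$, then all columns of $S(N)$ agree and $F=V$. Otherwise Lemma 2 shows that $F$ contains $u$ and all its twins, and no neighbor of $u$.

The algorithm therefore outputs $K_{d,d}$ if $F=V$. If not, it computes the candidate for $u$ under the additional constraints $x_v=0$ for $v\in F$, which $a$ satisfies. A node $v\notin F$ is not a twin of $u$, so $b_v\le1-1/d\le1-\eta$. Hence (7) holds on the restricted polytope, and the candidate equals $a$. The algorithm records it without a test and removes $u$ from $U$.

After at most $n^2$ quadratic programs, $U$ is empty and all of $A$ is known. Errors do not accumulate, because each recorded neighborhood is exact. ∎

### A.5 Proof of Corollary 1

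**Part 1.** The stationary distribution of $M_T$ and the number of edges give the degrees, so Theorem 2 applies. Without $|E|$, try each $d_1\in\{1,\dots,n-1\}$. Together with $\pi$, it determines all degrees. Run the algorithm for each choice, and keep the outputs whose context matrix is $M_T$.

**Part 2.** The first statement follows from Section 3.2 and part 1. For the second, write
$$W_T=\frac{\mathrm{vol}}T\,D^{-1/2}S(N)D^{-1/2}.$$
The only root of $S$ in $(-1,1]$ is $0$, and $-1$ is not an eigenvalue of $N$ for a non-bipartite graph. Thus $\operatorname{range}(W_T)=D^{-1}\operatorname{range}(A)$, and this space contains the vector $(1/\pi_v)_v$. Also $W_T\pi=\mathbf 1$. These are the optimality conditions for
$$\max\Big\{\sum_v\log p_v:\ W_Tp=\mathbf 1,\ \ n^{-2}\le p_v\le1\Big\}.$$
The objective is $1$-strongly concave on the feasible set, so $\pi$ is its unique maximizer. The ellipsoid method approximates $\pi$ to within $1/(3\,\mathrm{vol})$ in polynomial time. Multiplying by $\mathrm{vol}$ and rounding gives the degrees.

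**Part 3.** For a co-occurrence $(u,v)$, put
$$X=\frac{\mathrm{vol}}{2\sqrt{d_ud_v}}\,(e_ue_v^\top+e_ve_u^\top).$$
Then $\mathbb EX=S(N)/T$ and $\|X\|\le\mathrm{vol}$. Moreover,
$$X^2\preceq\frac{\mathrm{vol}^2}2\Big(\frac{e_ue_u^\top}{d_u}+\frac{e_ve_v^\top}{d_v}\Big).$$
Both $u$ and $v$ have law $\pi$, so $\mathbb EX^2\preceq\mathrm{vol}\cdot I$. For the mean $\bar X$ of $m$ independent copies, the matrix Bernstein inequality [Tropp, 2012] gives
$$\Pr\big[\|\bar X-\mathbb EX\|\ge t\big]\le2n\exp\Big(-\frac{mt^2/2}{\mathrm{vol}\,(1+2t/3)}\Big).$$
Take $t=\varepsilon_0/(2T)$, and apply Theorem 2 to a rational approximation of $T\bar X$.

**Part 4.** View $q$ as a row-stochastic matrix. Its excess loss is $\xi=\sum_u\pi_u\,\mathrm{KL}\big(M_T(u,\cdot)\,\|\,q(u,\cdot)\big)$. By Pinsker's inequality,
$$\big\|T\,D^{1/2}(q-M_T)D^{-1/2}\big\|_F^2\le T^2\sum_ud_u\|q(u,\cdot)-M_T(u,\cdot)\|_1^2\le2T^2\,\mathrm{vol}\cdot\xi\le\varepsilon_0^2/4.$$
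Apply Theorem 2 to a rational approximation of the symmetric part of $T\,D^{1/2}qD^{-1/2}$. ∎

### A.6 Proof of Theorem 3

We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [Lovász, 1973]. An instance consists of $m\ge1$ triples from $[k]$. It asks for $\sigma\in\{\pm1\}^k$ with $|\sum_{i\in c}\sigma_i|=1$ for every triple $c$.

**Eigenvectors.** We construct vectors $w_1,\dots,w_k\in\{0,\pm1\}^J$. Each triple $c$ contributes eight coordinates. On these, the three vectors indexed by $c$ take the values
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1),$$
each twice, and all other vectors vanish. Let $p_c,q_c$ be the two coordinates with values $(1,1,1)$. Add private coordinates to each vector until $\|w_i\|^2=\nu:=8m$.

The vectors are orthogonal. Put $\Pi_i=w_iw_i^\top/\nu$ and $\Pi_0=I-\sum_{i\ge1}\Pi_i$. For $i\ge1$, the entry $\Pi_i(p_c,q_c)$ is $1/\nu$ if $i\in c$, and $0$ otherwise.

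**Eigenvalues.** Let $x_*$ be as in the proof of Lemma 1. Put $\delta=\gamma/|J|$, where $\gamma>0$ is a small rational constant depending on $T$. Choose distinct rationals $\lambda_0,\dots,\lambda_k\in(x_*,0)$ of polynomial bit length such that
$$|\lambda_0-x_*|\le\frac\delta{100\nu},\qquad|\lambda_i-x_*-\delta|\le\frac\delta{100\nu}\quad(i\ge1).$$
The values $y_i=S(\lambda_i)$ are distinct and negative, and $y_i-y_*=O_T(\delta^2)$. Since $h$ is Lipschitz, the second preimage of $y_i$ is $2x_*-\lambda_i+O_T(\delta^2)$. As $|J|\ge\nu$, this error term is at most $\delta/(100\nu)$ when $\gamma$ is small.

Let $Y_-=\sum_{i\ge0}y_i\Pi_i$. Suppose that $B$ is symmetric, has spectrum in $[-1,1]$, and satisfies $S(B)=Y_-$. Then $B$ commutes with $Y_-$, and hence preserves the range of each $\Pi_i$. Therefore
$$\Big\|B-x_*I-\delta\sum_{i\ge1}\sigma_i\Pi_i\Big\|\le\frac\delta{10\nu} \tag{8}$$
for some $\sigma\in\{\pm1\}^k$. Conversely, every $\sigma$ arises from such a $B$.

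**The instance.** Let $C$ be the symmetric matrix on $J$ with $C(p_c,q_c)=C(q_c,p_c)=2\delta/\nu$ for every triple $c$, all other off-diagonal entries equal to $2\delta$, and row sums $1$. Its diagonal entries are at least $1-2\gamma$. For small $\gamma$ they exceed $|x_*|+2\delta$, and $C$ is positive definite. Put
$$R_\pm=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix},\qquad Y=S(C)\otimes R_++Y_-\otimes R_-.$$
The reduction outputs the rational matrix $Y/T$.

By (8), the entry $B(p_c,q_c)$ is within $\delta/(10\nu)$ of $\frac\delta\nu\sum_{i\in c}\sigma_i$. All other entries satisfy $|B|<C$ for every $\sigma$. So $|B|\le C$ holds entrywise exactly when $\sigma$ is a proper coloring, and in that case all the inequalities are strict.

**Correctness.** Given a proper coloring, take the corresponding $B$ and put $P=C\otimes R_++B\otimes R_-$. This matrix is symmetric, has row sums $1$, and has positive entries $(C\pm B)/2$. It is the transition matrix of a connected weighted graph, and $S(P)=Y$.

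Conversely, suppose that a connected weighted graph has $S(P)=Y$. Then $Y/T$ is irreducible, stochastic and symmetric, so $\pi$ is uniform and $P$ is symmetric. The matrix $P$ commutes with $Y$, so it preserves the positive and negative spectral subspaces of $Y$. These are the ranges of $I\otimes R_+$ and $I\otimes R_-$. A positive value of $S$ has a unique preimage in $[-1,1]$. Hence $P=C\otimes R_++B\otimes R_-$ with $S(B)=Y_-$. Nonnegativity of $P$ gives $|B|\le C$, so the vector $\sigma$ in (8) is a proper coloring. ∎

### A.7 Proofs of Theorems 4 and 5

Both constructions use the following observation. Suppose that symmetric matrices $N,N'$ preserve a subspace $\mathcal L$ and agree on $\mathcal L^\perp$. Then, for every polynomial $f$, the matrix $f(N)-f(N')$ vanishes on $\mathcal L^\perp$ and has range in $\mathcal L$.

**Proof of Theorem 4.** Let $X$ be the node set of $F$ and $F'$. In both joins, nodes in $X$ have degree $2m+k$ and all other nodes have degree $m+|X|$. Let $\mathcal L$ consist of the vectors that are supported on $X$ and sum to zero. Because $F$ and $F'$ are $k$-regular, $N$ and $N'$ preserve $\mathcal L$. They also agree on $\mathcal L^\perp$, which consists of the vectors that are constant on $X$. So the two matrices $W_T$ agree outside $X\times X$.

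Now let $u,v\in X$, in either graph. Since $\mathrm{vol}=2m^2+O(m)$, we have $1/\pi_v=m+O(1)$. Also $P(u,v)\le1/(2m)$. Every entry of $P$ is at most $1/m$, and hence so is every entry of $P^r$ for $r\ge2$. Therefore
$$W_T(u,v)\le\frac{\frac12+(T-1)}T+O(1/m),$$
which is less than $1$ for large $m$. Both NetMF matrices thus vanish on $X\times X$. ∎

**Proof of Theorem 5.** The case $\beta=1$ is Theorem 1 with $T=2$. For $\beta>1$, equations (2)–(4) hold with $\Gamma=(\beta-1)I$ and $Z=\beta N+N^2$. Given two distinct graphs with the same data, choose $U$ and $u$ as in Appendix A.3. The left side of (4) is then nonnegative and the right side is negative, a contradiction.

Now let $\beta<1$. Choose $s\ge7$ such that $d=2(s-2)/\beta$ is an integer greater than $2s+2$. Take four cells $X_+,X_-,Y_+,Y_-$ of $s$ nodes each, and an independent set $O$ of $d-2s-2$ nodes. Both graphs contain the following edges:

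- an $s$-cycle inside each of $X_+$ and $Y_+$;
- a triangle and a disjoint $(s-3)$-cycle inside each of $X_-$ and $Y_-$;
- all edges between $X_+$ and $X_-$, between $Y_+$ and $Y_-$, and between $O$ and the four cells.

In $G$ we also join $X_+$ completely to $Y_+$, and $X_-$ to $Y_-$. In $G'$ we instead join $X_+$ to $Y_-$, and $X_-$ to $Y_+$. The graphs are connected and have the same degrees. Every node in a cell has degree $d$.

Put $x=\mathbf 1_{X_+}-\mathbf 1_{X_-}$, $y=\mathbf 1_{Y_+}-\mathbf 1_{Y_-}$ and $\mathcal L=\operatorname{span}\{x,y\}$. Then $N-N'=(xy^\top+yx^\top)/d$, which vanishes on $\mathcal L^\perp$. Both matrices preserve $\mathcal L$, and in the basis $x,y$ they act as
$$\frac1d\begin{pmatrix}2-s&\pm s\\ \pm s&2-s\end{pmatrix}=-\frac\beta2I\pm\frac sd\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
On $\mathcal L$, both $\beta N+N^2$ and $\beta N'+N'^2$ therefore equal $(s^2/d^2-\beta^2/4)I$. By the observation above they are equal everywhere, so $\beta P+P^2=\beta P'+P'^2$.

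A clique in either graph meets at most two cells and contains at most one node of $O$. The two cells that contain triangles are joined in $G$ and are not joined in $G'$. So $G$ has clique number $7$ and $G'$ has clique number $6$, and the graphs are not isomorphic. ∎
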